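# On the Limits of Set Covering Reductions for the Constrained Input Selection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum constrained input selection (minCIS) problem asks for the fewest inputs, out of a given collection, that make a system structurally controllable. Pequito, Kar and Aguiar reduced it to minimum set covering, with one set per input, when the dynamic matrix has full generic rank. We determine how large the rank deficiency $\delta$ can be if such a reduction is to keep polynomial size. We consider randomized reductions to a single instance that use one set per input and classify each input set correctly with probability at least $2/3$. We prove that $\delta^{O(\delta)}$ additional elements always suffice. We also prove that $\delta^{\Omega(\delta)}$ are sometimes necessary, even for strongly connected systems with dedicated inputs, and even if arbitrary covering inequalities are allowed. Hence, for systems with $n$ states, reductions of this kind have polynomial size up to $\delta=O(\log n/\log\log n)$ and, in the worst case, no further. The lower bound needs no complexity assumption. We also bound reductions to several small instances, and show that the decision problem is W[2]-complete when parameterized by the number of selected inputs.

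## I. Introduction

A convenient way to choose actuators for a large system is to restate the choice as a set covering problem. Each candidate actuator becomes a set, and the selections that make the system controllable become the covers. Exact and approximate covering algorithms then apply directly, whatever the actuators cost. This paper asks for which systems such a restatement can be small.

Consider the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\ u\in\mathbb R^p,$$
of which only the zero patterns $\bar A\in\{0,\star\}^{n\times n}$ and $\bar B\in\{0,\star\}^{n\times p}$ are known. A pair of patterns is *structurally controllable* if some numerical realization of it is controllable [2], [3]. Write $[p]=\{1,\dots,p\}$, and let $\bar B_J$ consist of the columns of $\bar B$ indexed by $J\subseteq[p]$. We call $J$ *feasible* if $(\bar A,\bar B_J)$ is structurally controllable. The minCIS problem is the following.

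$\mathcal P_1$: Given $\bar A$ and $\bar B$, find a feasible set of minimum size. ⋄

Its decision version, CIS, asks whether some feasible set has size at most $t$.

Pequito, Kar and Aguiar [1] proved that CIS is NP-complete. They also proved a partial converse [1, Theorem 3]. Let $k$ be the number of strongly connected components of the state digraph that have no incoming edge, and define the *deficiency*
$$\delta=n-\text{generic rank of }\bar A .$$
If $\delta=0$, the feasible sets are exactly the covers of a set covering instance with $k$ elements. Reductions for more general systems were left for further research.

Later work handles positive deficiency by other means. Matching and matroid methods solve the case of dedicated inputs [4], [5]. For general inputs, Moothedath, Chaporkar and Belur use a flow network [6], or use set covering for the accessibility condition alone [7]. For numerical systems, Ballotta and Joseph [8] obtain a set multicover formulation under a full spark assumption. Without that assumption, they give an integer program with auxiliary variables, whose size is polynomial when the geometric multiplicities are bounded. These results do not answer the following question: *how large can $\delta$ be if the feasible sets are to be described by a small set covering instance?*

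Our results are as follows.

1. For some systems, every random covering program with one variable per input that classifies each input set with error probability at most $\varepsilon\le1/3$ needs $(\delta/(28\varepsilon))^{(\delta-1)/8}-1$ constraints (Theorem 1).
2. For every system with $\delta\ge1$, a random set covering instance with at most $k+(3\delta^3/\varepsilon)^{\delta-1}$ elements achieves error $\varepsilon$, and all its covers are feasible (Theorem 3). So $\log n/\log\log n$ is the exact order of the threshold for polynomial size (Corollaries 1 and 2).
3. The feasible sets are also the union of the covers of $\delta^{O(\delta^2)}\log(n+p)$ instances that have only $k+\delta$ elements each (Theorem 3). At this universe size, $\delta^{\Omega(\delta)}$ instances can be necessary (Theorem 2). The construction is deterministic, and it shows that CIS is W[2]-complete with parameter $t$ (Corollary 3).

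**Remark 1.** Since CIS belongs to NP, it has some polynomial reduction to set covering. Any lower bound must therefore restrict the reduction. Ours concern reductions that, like the one in [1], have no auxiliary variables and represent the feasible sets themselves. ⋄

The upper bounds use ideas from parameterized algorithms. These are color coding [9], important separators [10], and a hitting lemma of Korhonen and Lokshtanov [11]. Chu et al. [12] strengthened that lemma and combined it with random coloring to solve cut problems. We use the combination to certify that disjoint paths exist.

Two other lines of work are related. Bérczi, Schwarcz and Yamaguchi [13] replace a gammoid by a partition matroid, aiming to control its coloring number rather than to retain a given basis. Radhakrishnan [14] studied monotone depth-three formulas, which are families of set covering instances, for plain cardinality constraints.

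Section II fixes the terminology. Section III presents the lower bounds, and Section IV constructs the reductions. Section V gives a small example, and Section VI lists what remains open.

## II. Preliminaries and Terminology

A *set covering instance* consists of a finite universe and subsets $S_1,\dots,S_p$ of it. A set $J\subseteq[p]$ is a *cover* if the sets $S_j$, $j\in J$, together contain every element.

More generally, a *covering program* is a system of constraints
$$\sum_{j\in J}w_{e,j}\ge1,\qquad e\in[r],$$
with real weights $w_{e,j}\ge0$. It *accepts* $J$ if all constraints hold, and *rejects* $J$ otherwise. Set covering is the case of weights in $\{0,1\}$, with one constraint per element. Set multicover is also a special case, after scaling.

**Definition 1.** An *$\varepsilon$-model of size $r$* for $(\bar A,\bar B)$ is a random covering program with at most $r$ constraints that has two properties. Each feasible set is accepted with probability at least $1-\varepsilon$. Each infeasible set is rejected with probability at least $1-\varepsilon$. ⋄

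The reduction of [1] is a $0$-model of size $k$ for systems with $\delta=0$.

**Remark 2.** Definition 1 includes every reduction to a covering program on $[p]$ that is built without the input costs and preserves optimal costs. Indeed, suppose that for each cost vector in $\{0,1\}^p$, with probability at least $1-\varepsilon$, the optimum of the program is within a positive finite factor of the minimum cost of a feasible set. Give cost $0$ to the inputs of $J$ and cost $1$ to the others. The first optimum is zero exactly when $J$ is accepted, and the second exactly when $J$ is feasible. So the program is an $\varepsilon$-model. ⋄

We use the following result for derandomization.

**Proposition 1** ([9], [15]). Given integers $N,\rho\ge2$, one can construct in polynomial time a family of $\rho^{O(1)}\log N$ maps $[N]\to[\rho^2]$ such that every set of at most $\rho$ elements is mapped injectively by some member of the family. ⋄

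### A. Structural Systems

The *state digraph* has vertices $x_1,\dots,x_n$, and an edge $x_i\to x_{i'}$ whenever $\bar A_{i',i}=\star$. Following [1], a strongly connected component (SCC) is *non-top linked* if no edge enters it from another SCC. Input $j$ *actuates* $x_i$ if $\bar B_{i,j}=\star$, and it is *dedicated* if it actuates exactly one state. A *matching* of a pattern is a set of $\star$ entries in distinct rows and columns. The generic rank is the size of a maximum matching.

**Proposition 2** ([2], [3]). A set $J$ is feasible if and only if

- (i) every non-top linked SCC contains a state actuated by an input in $J$; and
- (ii) the pattern $[\bar A\ \ \bar B_J]$ has a matching that meets all $n$ rows. ⋄

We restate (ii) through the classical correspondence between matchings and disjoint paths [16]. Fix a maximum matching $M$ of $\bar A$, and let $T$ be the set of the $\delta$ states whose rows are unmatched. The *linking digraph* $G$ has a vertex set $V$ consisting of the states and of two vertices $o_j,u_j$ for each input $j$. Its edges are:

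- $o_j\to u_j$, for each $j$;
- $u_j\to x_i$, whenever input $j$ actuates $x_i$;
- $x_i\to x_{i'}$ with $i'\ne i$, whenever $M$ matches row $i$ to a column $c$ with $\bar A_{i',c}=\star$.

No edge leaves $T$, and no edge enters a vertex $o_j$.

**Lemma 1.** Condition (ii) holds if and only if $G$ has $\delta$ vertex-disjoint paths from $\{o_j:j\in J\}$ to $T$. ⋄

**Proof.** Suppose the paths exist. On each path, match the first state to the column of the path's input. Match each later state to the column that $M$ assigned to its predecessor. Keep $M$ on all other rows. The result is a matching that meets every row.

Conversely, let $M'$ be a matching of $[\bar A\ \ \bar B_J]$ that meets every row, and regard $M$ and $M'$ as sets of edges between rows and columns. Each row in $T$ is an end of a path component of $M\triangle M'$. Since $M'$ meets every row, the other end is a column not used by $M$. This is an input column, because otherwise the path would augment $M$ within $\bar A$. Read backwards, these $\delta$ components give the required paths. ∎

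## III. Main Results

In this section we prove a lower bound for a single covering program (Theorem 1) and state one for families of small instances (Theorem 2). Both examples are described as digraphs. The next lemma turns a digraph into a system.

**Lemma 2.** Let $H$ be a digraph without loops. Let $T$ be a set of $\delta\ge1$ of its vertices that have no outgoing edges, and let $E\subseteq V(H)\setminus T$. There is a system with $|V(H)|+2$ states, a strongly connected state digraph, deficiency $\delta$, and one dedicated input for each vertex of $E$, with the following property. A set $J\subseteq E$ is feasible if and only if $H$ has $\delta$ vertex-disjoint paths from $J$ to $T$. ⋄

**Proof.** Add a self-loop at each vertex of $V(H)\setminus T$. Add two states $z,z'$, and join $z$ in both directions to every other state. The resulting digraph is strongly connected.

The $\delta+1$ columns of $T\cup\{z'\}$ have their only $\star$ in row $z$, so the deficiency is at least $\delta$. The self-loops and the two edges between $z$ and $z'$ form a matching that misses exactly the rows of $T$. Hence the deficiency is $\delta$.

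In the linking digraph of this matching, the edges within $V(H)$ are those of $H$. No edge leaves $z$, and no edge enters $z'$. Condition (i) holds for every nonempty $J$, so Lemma 1 gives the claim. ∎

**Theorem 1.** Let $\delta\ge2$ and $0<\varepsilon\le1/3$. There is a strongly connected system with dedicated inputs, deficiency $\delta$ and $p\le n=O(\delta^3/\varepsilon)$, for which the size $r$ of every $\varepsilon$-model satisfies
$$r+1\ \ge\ \Big(\frac{\delta}{28\,\varepsilon}\Big)^{(\delta-1)/8}.$$
⋄

The proof uses a random feasible set that lies next to $\Omega(\delta)$ infeasible sets. A small program must reject the infeasible sets with constraints that also reject much else. Each such constraint then has an independent chance of rejecting the feasible set.

**Proof.** *The system.* Write $\delta=m+g$ with $1\le g\le m$, and put $s=m-g+1$. Let $L\ge2$ and $D>\delta$ be integers. The parameters are fixed at the end.

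The digraph $H$ consists of a set $T$ of $\delta$ vertices and of $m$ *groups*. Group $i$ contains:

- two vertices $b_i,b_i'$, each with edges to all of $T$;
- $L$ vertices $(i,l)$, $l\in[L]$, called *points*, each with edges to $b_i$ and $b_i'$;
- for each point, $D$ vertices called its *copies*, each with one edge to that point.

Apply Lemma 2 with $E$ equal to the set of all copies. Let $n_i(J)$ be the number of points of group $i$ that have a copy in $J$. Then
$$J\text{ is feasible}\iff\sum_{i=1}^m\min\{2,n_i(J)\}\ge\delta. \tag{1}$$

*The test sets.* Choose $y\in[L]^m$ and a $g$-element set $\Gamma\subseteq[m]$ uniformly and independently. For each $i\in\Gamma$, choose $y_i'\in[L]\setminus\{y_i\}$ uniformly and independently. Let $X$ contain one uniformly random copy of each of the $\delta$ points
$$(i,y_i)\ \ (i\in[m]),\qquad (i,y'_i)\ \ (i\in\Gamma).$$
By (1), $X$ is feasible.

For $\gamma\in\Gamma$, let $N_\gamma$ contain all copies of the points $(i,y_i)$, $i\in[m]$, and all copies in the groups of $\Gamma\setminus\{\gamma\}$. For $N_\gamma$ the sum in (1) equals $m+g-1$, so $N_\gamma$ is infeasible. Note that $N_\gamma$ does not depend on $y'$.

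Fix a covering program with at most $r$ constraints. Let $\gamma$ be uniform in $\Gamma$, and put
$$\alpha=\Pr[X\text{ is rejected}],\qquad \beta=\Pr[N_\gamma\text{ is accepted}].$$
Call a point *light* for constraint $e$ if its $D$ copies have total weight less than $1$ in that constraint. Let $\mu_{e,i}$ be the fraction of the points of group $i$ that are light for $e$.

When $N_\gamma$ is rejected, let $e_\gamma$ be the first constraint that it violates. Every point whose copies lie in $N_\gamma$ is light for $e_\gamma$. Fix $\mu$ with $1/L<\mu<1$. We treat the cases $\mu_{e_\gamma,\gamma}<\mu$ and $\mu_{e_\gamma,\gamma}\ge\mu$ separately.

*Step 1: few light points.* Condition on $\Lambda=\Gamma\setminus\{\gamma\}$. Then $\gamma$ is uniform among the $s$ groups outside $\Lambda$ and is independent of $y$. The set $N_\gamma$ depends only on $\Lambda$ and $y$.

Let $\pi_e$ be the conditional probability that $N_\gamma$ is rejected with $e_\gamma=e$. Let $\nu_e$ be the number of groups $i\notin\Lambda$ with $\mu_{e,i}<\mu$. If $e_\gamma=e$, then every point $(i,y_i)$ is light for $e$. Hence
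$$\pi_e\le\prod_{i\notin\Lambda}\mu_{e,i}\le\mu^{\nu_e}.$$
Consequently,
$$\Pr[N_\gamma\text{ is rejected and }\mu_{e_\gamma,\gamma}<\mu\mid\Lambda]
=\sum_e\pi_e\frac{\nu_e}{s}
\le\frac{\sum_e\pi_e\ln(1/\pi_e)}{s\ln(1/\mu)}
\le\frac{\ln(r+1)}{s\ln(1/\mu)}. \tag{2}$$
The last inequality is the entropy bound for a distribution with at most $r+1$ outcomes.

*Step 2: many light points.* Condition instead on $\Gamma$ and $y$. This determines the set
$$K=\{i\in\Gamma:\ N_i\text{ is rejected and }\mu_{e_i,i}\ge\mu\}$$
and the constraints $e_i$, $i\in K$. For $i\in K$, the point $(i,y_i')$ is light for $e_i$ with probability at least
$$\frac{\mu L-1}{L-1}\ge\mu-\frac1L.$$
These $|K|$ events are independent, since each depends on a different $y_i'$.

Suppose one of them occurs, and let $i$ be the least such index. The other $\delta-1$ points used by $X$ have all their copies in $N_i$, so all $\delta$ points used by $X$ are light for $e_i$. Over the choice of copies, the expected weight of $X$ in constraint $e_i$ is then less than $\delta/D$. By Markov's inequality, $X$ is rejected with probability at least $1-\delta/D$. Therefore
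$$\Pr[X\text{ is rejected}\mid\Gamma,y]\ \ge\ \Big(1-\frac\delta D\Big)\Big(1-\exp\big(-(\mu-1/L)|K|\big)\Big)\ \ge\ \theta\,\frac{|K|}{g},$$
where the second inequality follows from concavity, and
$$\theta=\Big(1-\frac\delta D\Big)\Big(1-\exp\big(-(\mu-1/L)g\big)\Big).$$
Averaging over $\Gamma$ and $y$ gives
$$\Pr[N_\gamma\text{ is rejected and }\mu_{e_\gamma,\gamma}\ge\mu]=\mathbb E\,\frac{|K|}{g}\le\frac\alpha\theta. \tag{3}$$

*Step 3: conclusion.* Adding (2) and (3), we obtain
$$1-\beta\le\frac{\ln(r+1)}{s\ln(1/\mu)}+\frac\alpha\theta .$$
Now draw the program from an $\varepsilon$-model. The expectations of $\alpha$ and $\beta$ are at most $\varepsilon$, so
$$\ln(r+1)\ \ge\ \Big(1-\varepsilon-\frac\varepsilon\theta\Big)\,s\ln\frac1\mu. \tag{4}$$

Take $g=\lceil\delta/4\rceil$, $L=\lceil g/\varepsilon\rceil$ and $D=20\delta$. Then $s\ge(\delta-1)/2$ and $n=O(\delta^3/\varepsilon)$. If $\delta\le28\varepsilon$, the claimed bound is trivial. Otherwise take $\mu=7\varepsilon/g\le 28\varepsilon/\delta<1$. Then $(\mu-1/L)g\ge6\varepsilon$, and concavity gives
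$$\theta\ \ge\ 0.95\,\big(1-\exp(-6\varepsilon)\big)\ \ge\ 0.95\cdot3\varepsilon\,\big(1-\exp(-2)\big)\ \ge\ \tfrac{12}5\,\varepsilon .$$
The first factor in (4) is thus at least $1-\frac13-\frac5{12}=\frac14$, and the theorem follows. ∎

**Remark 3.** Inequality (4) also applies to each fixed $\varepsilon<1/2$. Take $g=L=\lceil\delta/\ln\delta\rceil$, $\mu=(\ln\delta)/g$ and $D=\delta^2$. Then $\theta\to1$ as $\delta\to\infty$, and $r\ge\delta^{(1-2\varepsilon-o(1))\delta}$.

The requirement $|J|\ge\delta$ alone would not force this growth. To model it, give each input a random vector in $\mathbb F_5^\delta$, and let the input cover the linear hyperplanes that miss its vector. This uses fewer than $5^\delta$ elements and has error at most $1/4$. ⋄

**Corollary 1.** Let $d(n)\ge0$ be a function that is not $O(\log n/\log\log n)$. The systems with $\delta\le d(n)$ do not all have $\frac13$-models of size polynomial in $n+p$. This remains true for strongly connected systems with dedicated inputs. ⋄

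**Proof.** Take a sequence of values of $n$ along which $d(n)\log\log n/\log n\to\infty$, and put $\delta=\lfloor\min\{d(n),\log n\}\rfloor$. The system of Theorem 1 has $O(\log^3n)$ states. Pad it to $n$ states by adding isolated vertices to $H$ before applying Lemma 2. This changes neither the deficiency nor the feasible sets. Since $\delta\log\delta/\log n\to\infty$ and $p\le n$, the bound of Theorem 1 is superpolynomial. ∎

One may try to keep the universe small by using several instances. We say that a family of set covering instances on $[p]$ *represents* a system if a set is feasible exactly when it is a cover in at least one of them. When the universes have size close to $\delta$, the superexponential cost reappears in the number of instances.

**Theorem 2.** Let $\delta\ge2$ be a power of two. There is a strongly connected system with dedicated inputs, deficiency $\delta$ and $O(4^\delta)$ states with the following property. For each $r\ge\delta$, every representing family whose universes have at most $r$ elements contains at least
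$$2^{-r}\,\delta^{\,0.29\delta-(r-\delta)}$$
instances. For $r\le5\delta/4$, this is $\delta^{\Omega(\delta)}$ as $\delta\to\infty$. ⋄

**Proof.** The proof is given in the Appendix. ∎

## IV. Reduction of the minCIS to the Minimum Set Covering Problem for Arbitrary Deficiency

We now show that the exponent in Theorem 1 has the right order. The reduction adds elements that express condition (ii). A system can have many cuts that obstruct this condition, so we color the vertices of $G$ and record only the colors that a cut uses. We assume $\delta\ge1$ up to Lemma 5.

A *region* is a subset $R\subseteq V\setminus T$. Its *boundary* $\partial R$ is the set of vertices outside $R$ that receive an edge from $R$. Put $f(R)=|\partial R|$. The function $|R\cup\partial R|$ is a coverage function, so $f(R)=|R\cup\partial R|-|R|$ is submodular:
$$f(R\cup R')+f(R\cap R')\le f(R)+f(R').$$

**Definition 2.** A region $R$ is *closed* if $f(R')>f(R)$ for every region $R'\supsetneq R$. A *bottleneck* is a closed region $R$ with $f(R)\le\delta-1$. ⋄

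Among the regions that contain a given region $Q$, the minimizers of $f$ are closed under union, by submodularity. We denote the largest minimizer by $\mathrm{cl}(Q)$. It is a closed region. It can be found in polynomial time by minimizing the submodular function $(|V|+1)f(R)-|R|$ over the regions that contain $Q$ [17].

**Lemma 3.**

- (a) If $R$ is closed and $Q\subseteq R$, then $\mathrm{cl}(Q)\subseteq R$ and $f(\mathrm{cl}(Q))\le f(R)$.
- (b) If $J$ violates condition (ii), then some bottleneck contains $\{o_j:j\in J\}$. ⋄

**Proof.** (a) Put $Q^*=\mathrm{cl}(Q)$. Both $R$ and $R\cap Q^*$ contain $Q$, so $f(Q^*)\le f(R)$ and $f(Q^*)\le f(R\cap Q^*)$. Submodularity then gives $f(R\cup Q^*)\le f(R)$. Since $R$ is closed, $Q^*\subseteq R$.

(b) By Lemma 1 and Menger's theorem, some set $Z$ of at most $\delta-1$ vertices meets every path from $\{u_j:j\in J\}$ to $T$. No such path contains any of $o_1,\dots,o_p$, so we may assume that $Z$ contains none of them. Let $Q$ be the set of vertices reachable from $\{o_j:j\in J\}$ in $G-Z$. Then $Q$ is a region and $\partial Q\subseteq Z$. Hence $\mathrm{cl}(Q)$ is the required bottleneck. ∎

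The next lemma is the hitting lemma of [11], [12], in a version for digraphs that places the hitting set on a prescribed path. The proof follows the same idea. This lemma is the reason that the number of colors will not depend on $n$.

**Lemma 4.** Every path $P$ from $o_j$ to $T$ contains a set $W$ of at most $\delta-1$ vertices that meets the boundary of every bottleneck containing $o_j$. ⋄

**Proof.** Put $Q_1=\mathrm{cl}(\{o_j\})$ and repeat the following for $i=1,2,\dots$

1. If $f(Q_i)\ge\delta$, stop.
2. Let $w_i$ be the first vertex of $P$ outside $Q_i$, so that $w_i\in\partial Q_i$.
3. If $w_i\in T$, stop. Otherwise put $Q_{i+1}=\mathrm{cl}(Q_i\cup\{w_i\})$.

Each $Q_i$ is closed, so $1\le f(Q_1)<f(Q_2)<\cdots$. Thus the procedure stops, and the set $W$ of the chosen vertices $w_i$ has size at most $\delta-1$.

Suppose that a bottleneck $R$ contains $o_j$ and that $\partial R\cap W=\emptyset$. By Lemma 3(a), $Q_1\subseteq R$. Whenever $Q_i\subseteq R$, we have $f(Q_i)\le f(R)<\delta$, so $w_i$ is defined and lies in $R\cup\partial R$. It is not in $\partial R$, so it lies in $R$, and in particular outside $T$. Thus $Q_{i+1}$ is defined, and $Q_{i+1}\subseteq R$ by Lemma 3(a). The procedure would therefore never stop, a contradiction. ∎

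Let $q\ge\delta$, and let $h:V\to[q]$ be a coloring. We define a set covering instance $\mathcal I_h$ with $k+\binom q{\delta-1}$ elements.

- There is one element for each non-top linked SCC. As in [1], it belongs to $S_j$ if input $j$ actuates a state of that SCC.
- There is one element for each $C\subseteq[q]$ with $|C|=\delta-1$. It belongs to $S_j$ unless some bottleneck $R$ satisfies $o_j\in R$ and $h(\partial R)\subseteq C$.

**Lemma 5.**

- (a) Whether $C\in S_j$ can be decided in polynomial time.
- (b) Every cover of $\mathcal I_h$ is feasible.
- (c) For each feasible $J$, there are pairwise disjoint sets $W_1,\dots,W_\delta\subseteq V$, each of size at most $\delta-1$, such that $J$ is a cover of $\mathcal I_h$ for every $h$ that makes $h(W_1),\dots,h(W_\delta)$ pairwise disjoint. ⋄

**Proof.** (a) Start with $Q=\mathrm{cl}(\{o_j\})$ and repeat the following.

1. If $f(Q)\ge\delta$, answer $C\in S_j$.
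2. If $h(\partial Q)\subseteq C$, answer $C\notin S_j$.
3. Choose $w\in\partial Q$ with $h(w)\notin C$. If $w\in T$, answer $C\in S_j$. Otherwise replace $Q$ by $\mathrm{cl}(Q\cup\{w\})$.

The region $Q$ grows in each round, so there are at most $|V|$ rounds. An answer given in step 2 is correct, because $Q$ is then a suitable bottleneck.

Conversely, suppose that a bottleneck $R$ satisfies $o_j\in R$ and $h(\partial R)\subseteq C$. While $Q\subseteq R$, we have $f(Q)<\delta$, and the vertex $w$ of step 3 lies in $R$ because it cannot lie in $\partial R$. By Lemma 3(a), $Q\subseteq R$ holds throughout. So the procedure can stop only in step 2.

(b) A set that violates (i) leaves an SCC element uncovered. Suppose that $J$ violates (ii), and take the bottleneck $R$ of Lemma 3(b). Its boundary uses at most $\delta-1$ colors, so $h(\partial R)\subseteq C$ for some element $C$. No input of $J$ covers $C$.

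(c) By Lemma 1, there are $\delta$ disjoint paths to $T$ that start at vertices $o_{j_1},\dots,o_{j_\delta}$ with $j_i\in J$. Let $W_i$ be the set that Lemma 4 gives for the $i$-th path.

Suppose that the $\delta$ sets $h(W_i)$ are pairwise disjoint. An element $C$ has only $\delta-1$ colors, so it is disjoint from some $h(W_i)$. Every bottleneck that contains $o_{j_i}$ has a boundary vertex in $W_i$, and the color of that vertex is outside $C$. Hence $C\in S_{j_i}$. The SCC elements are covered because $J$ satisfies (i). ∎

For $\delta=1$, the choice $q=1$ gives one instance with $k+1$ elements whose covers are exactly the feasible sets. For larger deficiency we obtain the following.

**Theorem 3.** Let $(\bar A,\bar B)$ have $k$ non-top linked SCCs and deficiency $\delta\ge2$.

- (a) For $0<\varepsilon\le1/2$, a randomized algorithm constructs a set covering instance with at most
$$k+\big(3\delta^3/\varepsilon\big)^{\delta-1}$$
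elements. All its covers are feasible, and each feasible set is a cover with probability at least $1-\varepsilon$.
- (b) A deterministic algorithm constructs a representing family of $\delta^{O(1)}\log(n+p)$ instances, each with $k+\delta^{O(\delta)}$ elements.
- (c) A deterministic algorithm constructs a representing family of $\delta^{O(\delta^2)}\log(n+p)$ instances, each with $k+\delta$ elements.

In each case, the running time is polynomial in $n+p$ and the stated bounds. ⋄

**Proof.** By Lemma 5, it remains only to choose the colorings.

(a) Color the vertices independently and uniformly with $q=\lceil\delta(\delta-1)^3/(2\varepsilon)\rceil$ colors. Note that $\delta\le q\le\delta(\delta-1)^3/\varepsilon$. For a feasible $J$, at most $\binom\delta2(\delta-1)^2$ pairs of vertices lie in two different sets $W_i$. Each pair receives equal colors with probability $1/q$. So $J$ fails to be a cover with probability at most $\varepsilon$. Finally,
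$$\binom q{\delta-1}\le\Big(\frac{3q}{\delta-1}\Big)^{\delta-1}\le\Big(\frac{3\delta^3}{\varepsilon}\Big)^{\delta-1}.$$

(b) Use the maps $V\to[\delta^4]$ given by Proposition 1 with $\rho=\delta^2$. For each feasible $J$, one of them is injective on $W_1\cup\dots\cup W_\delta$.

(c) Compose each map of part (b) with every map $[\delta^4]\to[\delta]$ that equals $1$ outside some set of $\delta^2$ arguments. There are at most $\delta^{5\delta^2}$ maps of the latter kind. For each feasible $J$, some composition gives color $i$ to all of $W_i$, for every $i$. With $q=\delta$, the universe has $k+\delta$ elements. ∎

Part (a) may be applied to an optimal input set for any given nonnegative costs. With probability at least $1-\varepsilon$, the two problems then have the same optimal cost. In that event, an exact or approximate minimum cover solves the input selection problem with the same guarantee.

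**Corollary 2.** If $d(n)=O(\log n/\log\log n)$, then every system with $\delta\le d(n)$ has a $\frac13$-model that is a set covering instance and can be constructed in randomized polynomial time. By Corollary 1, the condition on $d$ is also necessary. ⋄

**Proof.** For $\delta\le1$, use the exact instances described above. Otherwise $(9\delta^3)^{\delta-1}=n^{O(1)}$, and Theorem 3(a) applies. ∎

The deterministic reduction also refines the NP-completeness theorem of [1]. We use two facts from [18]. Set covering is W[2]-complete with the number of chosen sets as parameter. Deciding whether a CNF formula has a satisfying assignment with a prescribed number of true variables is also W[2]-complete, with that number as parameter.

**Corollary 3.** The CIS problem, parameterized by $t$, is W[2]-complete. ⋄

**Proof.** The reduction from set covering in [1, Theorem 1] preserves $t$, which gives hardness.

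For membership, answer "no" if $t<\delta$, as Lemma 1 permits. Otherwise $\delta\le t$, so a representing family can be constructed in fixed-parameter time. Introduce a variable $y_j$ for each input and a variable $\sigma_{\mathcal I}$ for each instance $\mathcal I$ of the family. Take the clause $\bigvee_{\mathcal I}\sigma_{\mathcal I}$. For each element $e$ of each instance $\mathcal I$, take the clause
$$\neg\sigma_{\mathcal I}\ \vee\bigvee_{j\text{ covers }e\text{ in }\mathcal I}y_j .$$
The formula can be satisfied with at most $t+1$ true variables if and only if some feasible set has size at most $t$. Adding $t$ unconstrained variables turns "at most" into "exactly". ∎

## V. Illustrative Example

Consider three followers. Follower $x_1$ has a self-loop and sends its state to the integrators $x_2$ and $x_3$. There are four candidate leaders. Leaders 1 and 2 actuate $x_1$, while leaders 3 and 4 actuate both $x_1$ and $x_2$:
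$$\bar A=\begin{bmatrix}\star&0&0\\ \star&0&0\\ \star&0&0\end{bmatrix},\qquad
\bar B=\begin{bmatrix}\star&\star&\star&\star\\ 0&0&\star&\star\\ 0&0&0&0\end{bmatrix}.$$
Here $k=1$, $\delta=2$ and $T=\{x_2,x_3\}$. Any single leader covers the only non-top linked SCC, yet no single leader is feasible. All pairs except $\{1,2\}$ are feasible.

The nonempty bottlenecks are $\{o_1,o_2,u_1,u_2\}$, $\{o_3\}$ and $\{o_4\}$. Their boundaries are $\{x_1\}$, $\{u_3\}$ and $\{u_4\}$. Since $\delta-1=1$, the new elements are single colors, and each leader covers all colors but one. Leaders 1 and 2 miss $h(x_1)$, leader 3 misses $h(u_3)$, and leader 4 misses $h(u_4)$.

Thus $\{1,2\}$ is never a cover, whereas each feasible pair is a cover with probability $1-1/q$. For a representing family with $k+\delta=3$ elements per instance, two colorings suffice. They give $(x_1,u_3,u_4)$ the colors $(1,2,2)$ and $(1,1,2)$.

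## VI. Conclusions and Further Research

For randomized reductions to a single instance with one set per input, the full rank assumption of [1] can be relaxed to deficiency $O(\log n/\log\log n)$ at polynomial cost. It cannot be relaxed further, even if general covering inequalities are allowed. With error $1/3$, the number of additional elements needed in the worst case is $\delta^{\Theta(\delta)}$.

Two questions about representing families remain open. With $k+\delta$ elements per instance, the number of instances needed lies between $\delta^{\Omega(\delta)}$ and $\delta^{O(\delta^2)}\log(n+p)$, and we do not know the right exponent. Our lower bounds also do not decide whether polynomially many instances, each of polynomial size, can go beyond deficiency $\log n/\log\log n$.

## Appendix

*Proof of Theorem 2.* Write $\delta=2^d$.

*The system.* We build $H$ together with a tree of *nodes*. A node of height $\ell$ is an ordered set of $2^\ell$ vertices of $H$. The root is $T$, of height $d$.

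Let $Y=(y_1,\dots,y_{2m})$ be a node of height $\ell\ge1$, where $m=2^{\ell-1}$. For each $i\in[m]$, create four new vertices $v_{i,1},\dots,v_{i,4}$, each with edges to $y_{2i-1}$ and $y_{2i}$. The children of $Y$ are the $4^m$ nodes
$$Y_a=(v_{1,a_1},\dots,v_{m,a_m}),\qquad a\in[4]^m.$$
There are $4^{\delta-2^\ell}$ nodes of height $\ell$, so $H$ has $O(4^\delta)$ vertices. Apply Lemma 2, with an input at each node of height $0$. Let $I(Y)$ be the set of inputs in the subtree of $Y$. By induction on the height, every path in $H$ from $I(Y)$ to $T$ meets $Y$.

*A random feasible set.* For a node $Y$ of height $0$, let $X(Y)$ consist of its input. For a node of greater height, choose $(a,b)$ uniformly among the $12^m$ pairs that differ in every coordinate. Put $X(Y)=X(Y_a)\cup X(Y_b)$, with the two halves sampled independently. By induction, $X(Y)$ has $|Y|$ inputs and is joined to $Y$ by $|Y|$ disjoint paths. Hence $X=X(T)$ is feasible.

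*Partitioning the universe.* Fix an instance of the family. All its covers are feasible, so they have at least $\delta$ members. If $X$ is a cover, it is therefore a minimal one. Assigning each element to a member of $X$ that covers it then partitions the universe into $\delta$ nonempty parts. The number of partitions into $\delta$ nonempty parts is at most $\binom r\delta\delta^{r-\delta}\le2^r\delta^{r-\delta}$.

Fix one such partition. For a set $I$ of inputs, let $\varphi(I)$ be the set of parts that are contained in $S_j$ for some $j\in I$. We will show that
$$\Pr[\,|\varphi(X)|=\delta\,]\le(2/3)^{d\delta/2}. \tag{5}$$

We may assume that each part is contained in some $S_j$, since otherwise the probability is zero. Then
$$|\varphi(I)|\le|Z|\quad\text{whenever }Z\text{ meets every path in }H\text{ from }I\text{ to }T. \tag{6}$$
Indeed, $I$ can be completed to a cover by adding at most $\delta-|\varphi(I)|$ inputs. That cover has $\delta$ disjoint paths to $T$, and each of them meets $Z$ or starts at an added input.

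Call $X(Y)$ *full* if $|\varphi(X(Y))|=|Y|$. Let $\pi_\ell$ be the largest probability of this event over the nodes of height $\ell$. Suppose that $|Y|=2m$ and that $X(Y)$ is full. By (6), both halves are full, the set $\Phi=\varphi(I(Y))$ has size $2m$, and $\varphi(I(Y_a))$ and $\varphi(I(Y_b))$ are complementary $m$-element subsets of $\Phi$. We count the pairs $(a,b)$ with this last property.

For an $m$-element set $F\subseteq\Phi$, put
$$\mathcal A_F=\{a\in[4]^m:\ \varphi(I(Y_a))=F\}.$$
Let $a\in\mathcal A_F$ and $b\in\mathcal A_{\Phi\setminus F}$. Applying (6) to $I(Y_a)\cup I(Y_b)$ gives $|Y_a\cup Y_b|\ge2m$, so $a$ and $b$ differ in every coordinate. In each coordinate, the two families therefore use disjoint subsets of $[4]$, and the product of the sizes of these subsets is at most $4$. Hence $|\mathcal A_F|\,|\mathcal A_{\Phi\setminus F}|\le4^m$. Since the families $\mathcal A_F$ are pairwise disjoint,
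$$\sum_F|\mathcal A_F|\,|\mathcal A_{\Phi\setminus F}|
\le2^m\sum_F\sqrt{|\mathcal A_F|\,|\mathcal A_{\Phi\setminus F}|}
\le2^m\sum_F\frac{|\mathcal A_F|+|\mathcal A_{\Phi\setminus F}|}2
\le8^m .$$
The pair $(a,b)$ is uniform among $12^m$ pairs. Thus $\pi_\ell\le(2/3)^{2^{\ell-1}}\pi_{\ell-1}^2$, and with $\pi_0\le1$ this proves (5).

Finally, $(2/3)^{d\delta/2}\le\delta^{-0.29\delta}$, because $\frac12\log_2\frac32>0.29$. Summing over the partitions, $X$ is a cover of the fixed instance with probability at most $2^r\delta^{r-\delta}\delta^{-0.29\delta}$. Since $X$ is always a cover in some instance of the family, the number of instances is at least the reciprocal of this quantity. ∎
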